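\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}

\newcommand{\cum}{\mathop{\rm cum}\nolimits}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\Orth}{\mathcal{O}}
\renewcommand{\hat}{\widehat}

\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{rmk}[thm]{Remark}

\begin{document}

\title{Sample Size Limits of Multilinear Independent\\ Component Analysis via Low-Degree Polynomials}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Chen et al.\ (2012) proposed $\gamma$-ICA, a robust method of independent component analysis (ICA), and left open its extension to small samples and to tensor data. We study how small the sample can be. The observations are whitened tensors with a fixed number $r$ of modes of size $p$, mixed separately in each mode. The $d=p^r$ sources are symmetric and sub-exponential, with kurtoses bounded away from zero. Let the mixing matrices be uniformly random. Let the source laws be drawn independently with mean kurtosis $\bar\kappa$, each containing a Gaussian component of fixed variance. We prove that no polynomial of polylogarithmic degree does appreciably better than a constant estimator until the sample size reaches $p^2\min\{\bar\kappa^{-2},d/p\}$, up to logarithmic factors. Spectral estimators attain this threshold. It is of order $p^2$ for identically distributed sources, whatever the value of $r$. When sub-Gaussian and super-Gaussian sources balance, it is $dp$, which exceeds the number of sources. Without a limit on computation the answer is very different. For $r\ge3$ and large $p$, a multilinear variant of $\gamma$-ICA attains any prescribed accuracy from two observations, or from $2h+2$ observations of which $h$ are arbitrary outliers. In the worst case no smaller number suffices.
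\end{abstract}

\section{Introduction}

In multilinear independent component analysis, each observation is a $p_1\times\cdots\times p_r$ array, obtained by mixing an array of independent sources along every mode. After whitening and vectorization the model reads
\begin{equation}\label{model}
Z=AS,\qquad A=A_1\otimes\cdots\otimes A_r,\qquad A_m\in\Orth_{p_m},
\end{equation}
where $\Orth_p$ is the orthogonal group and $S$ has $d=p_1\cdots p_r$ independent components $S_I$. The case $r=1$ is ordinary ICA. We observe independent copies $z_1,\ldots,z_n$ of $Z$, and write
\[
p=\min_m p_m\ge2,\qquad q=d/p,\qquad q_m=d/p_m,\qquad \kappa_I=E(S_I^4)-3 .
\]
As usual in ICA, a source is called sub-Gaussian if its kurtosis $\kappa_I$ is negative, and super-Gaussian if it is positive. We use two conditions, with constants $K\ge1$ and $\kappa_0>0$.
\begin{enumerate}
\item[(C1)] Every $S_I$ is symmetric, has variance one, and satisfies $(E|S_I|^k)^{1/k}\le Kk$ for all $k\ge2$.
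\item[(C2)] $|\kappa_I|\ge\kappa_0$ for every $I$.
\end{enumerate}

The columns $a_i$ of $A_m$ can be identified only up to order and sign. The identifiable parameter is the rank-$p_m$ projection matrix
\[
\Pi(A_m)=\sum_{i=1}^{p_m}(a_i\otimes a_i)(a_i\otimes a_i)^\top ,
\]
and we measure the error of an estimate $\hat\Pi$ by
\[
\Err_m(\hat\Pi)=p_m^{-1}\|\hat\Pi-\Pi(A_m)\|_F^2 .
\]
For a recovering matrix $W_m\in\Orth_{p_m}$ with columns $w_j$, this is the separation index
\begin{equation}\label{index}
\Err_m(\Pi(W_m))=2\Big\{1-p_m^{-1}\sum_{i,j}(a_i^\top w_j)^4\Big\}.
\end{equation}
The estimate $\hat\Pi=0$, which ignores the data, has error one.

We recall what is known. Chen et al.\ (2012) introduced $\gamma$-ICA for $r=1$. It maximizes the sample mean of $\prod_jf_j^\gamma(w_j^\top z)$, where each working density $f_j$ is chosen to be sub-Gaussian or super-Gaussian. Their theory is for fixed dimension. They close by asking for methods that work when the dimension is large and the sample is small, and for a multilinear version of $\gamma$-ICA. It is natural to hope that the second extension would provide the first, because model (\ref{model}) has only about $\sum_mp_m^2/2$ mixing parameters.

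Virta et al.\ (2017, 2018) extended the classical FOBI and JADE methods to model (\ref{model}), and derived their limiting distributions in fixed dimension. Both methods rest on the average kurtoses of the slices of the source array. They lose their signal when kurtoses of opposite signs cancel. One can instead ignore the Kronecker structure. For unstructured ICA in dimension $d$, Auddy and Yuan (2025) showed that about $d$ observations suffice statistically and about $d^2$ suffice in polynomial time, and they gave low-degree evidence that the order $d^2$ cannot be improved. Related lower bounds for a single non-Gaussian direction are given by Dudeja and Hsu (2024). We know of no earlier determination of the sample size needed when $r\ge2$.

Our main result is a lower bound for estimators that are polynomials of low degree in the data. It holds for uniformly random mixing matrices and independently drawn source laws with a Gaussian component. The threshold is
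\begin{equation}\label{nstar}
n^*=p^2\min\{\bar\kappa^{-2},\,q\},
\end{equation}
where $\bar\kappa$ is the mean kurtosis and $0^{-2}=\infty$. For the smallest mode, we attain $n^*$ up to logarithmic factors in polynomial time. In the balanced case $\bar\kappa=0$ this takes a new statistic, which needs fewer observations than unstructured ICA by a factor of about $q$. Even so, $n^*=dp$ exceeds $d$, so the multilinear structure does not let low-degree methods work with fewer observations than sources. In contrast, when $d$ exceeds $\sum_mp_m^2$ by a polylogarithmic factor, an exhaustive search over a criterion built from $\gamma$-weights needs only two observations.

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm of a matrix or tensor, and $\|\cdot\|_k$ for the $L^k$ norm of a random variable. Joint cumulants are denoted by $\cum$. The joint cumulant of random tensors is the tensor of the joint cumulants of their entries. The letter $G$ denotes a standard normal variable or vector. Constants $C$ and $c$ may change from line to line, but never depend on $n$ or on the $p_m$.

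Section~2 gives the lower bound, and Section~3 the spectral estimators that attain it. Section~4 treats multilinear $\gamma$-ICA, and Section~5 concludes. The Appendix contains the proofs.

\section{A lower bound for multilinear ICA}

\subsection{Random sources and polynomial estimators}

Let $\nu$ be a probability distribution on source laws that satisfy (C1) and the following condition, for a fixed $\tau\in(0,1)$.
\begin{enumerate}
\item[(C3)] The law is that of $\tau G+V$, where $V$ is independent of $G$.
\end{enumerate}
In the \textit{random model}, the $A_m$ are independent and Haar distributed, and the laws of the $d$ sources are drawn independently from $\nu$. These choices are made once and are shared by all $n$ observations. The estimator may depend on $\nu$, but it is not told the individual laws. We put $\bar\kappa=E_\nu(\kappa_I)$.

If $\nu$ is a point mass, the sources are identically distributed with a known law. For a balanced example, take $V$ to be uniform with probability $5/7$ and Laplace with probability $2/7$, in both cases with variance $1-\tau^2$. Then (C2) holds and $\bar\kappa=0$.

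An estimator $\hat\Pi$ has \textit{degree $D$} if each of its entries is a polynomial of degree at most $D$ in the $nd$ observed numbers. Polynomials of polylogarithmic degree include moment methods and polylogarithmically many steps of matrix power iteration. They are a standard model for efficient estimation (Schramm and Wein, 2022).

\subsection{Failure below the threshold}

\begin{thm}\label{thm.lower}
Assume the random model with (C1) and (C3). There is a constant $C=C(r,K,\tau)$ with the following property. If $1\le D\le p/10$ and
\[
n\le n^*/(2D)^C,
\]
then for every mode $m$ and every estimator $\hat\Pi$ of degree $D$,
\[
E\,\Err_m(\hat\Pi)\ge1-16/p_m .
\]
\end{thm}

Thus, for large $p$, such an estimator is hardly better than $\hat\Pi=0$. For $r=1$ and a fixed source law, the threshold has the order $p^2$ found by Auddy and Yuan (2025). For identically distributed non-Gaussian sources it remains of order $p^2$ for every $r$, although each observation then holds $q$ times as many numbers. For balanced sources it grows in proportion to $q$.

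Low-degree bounds are often proved by showing that the data look Gaussian. That route is closed here. Indeed ${\rm var}\,\|Z\|^2=2d+\sum_I\kappa_I$, so for identically distributed sources with nonzero kurtosis, a bounded number of observations already reveals non-Gaussianity. We therefore bound the estimation error directly, through the cumulant inequality of Schramm and Wein (2022). We condition on latent variables inside the cumulants, as Even, Giraud and Verzelen (2025) do for clustering. Wein (2023) proved an estimation bound of this kind for tensors with independent random components. The difficulty in model (\ref{model}) is that the $d$ columns of $A$ are dependent, both through orthogonality and through shared Kronecker factors.

The next proposition controls this dependence. For a $p\times p$ matrix $O$ and a word $u=(x_1,\ldots,x_a)$ in the letters $1,\ldots,p$, define
\[
P_u=P_u(O)=\sum_{i=1}^pO_{x_1i}\cdots O_{x_ai}.
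\]
The entries of $\Pi(O)$ are the $P_u$ with $a=4$.

\begin{prop}\label{prop.haar}
Let $O$ be Haar distributed on $\Orth_p$, and let $T\le p/2$. If the words $u_1,\ldots,u_j$ have positive even lengths with sum $t\le T$, then
\[
|\cum(P_{u_1},\ldots,P_{u_j})|\le j!\,(4T^2)^{t-1}\,p^{1-t/2}.
\]
\end{prop}

The corresponding joint moment can be of order $p^{j-t/2}$. The cumulant is smaller by a factor $p^{j-1}$, just as it would be if the columns of $O$ were independent.

\section{Spectral estimation at the threshold}

In this section the matrices $A_m$ and the source laws are fixed and arbitrary. Fix a mode $m$. Write $I=(i,J)$, where $i\le p_m$ is the index in mode $m$ and $J\le q_m$ collects the other indices. Put
\[
\mu_i=\frac1{q_m}\sum_J\kappa_{(i,J)},\qquad
\lambda_i=\frac1{q_m}\sum_J\kappa_{(i,J)}^2,\qquad b_m=\min_i|\mu_i| .
\]
Let $H(z)=E(z+\sqrt{-1}\,G)^{\otimes4}$ be the fourth Hermite tensor. Under (C1),
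\begin{equation}\label{EH}
E\,H(Z)=\sum_I\kappa_I(Ae_I)^{\otimes4},
\end{equation}
where the $e_I$ are the coordinate vectors.

We reduce this tensor to a $p_m^2\times p_m^2$ matrix in two ways. The first is essentially the cumulant array of tensor JADE (Virta et al., 2018):
\[
(\hat M_1)_{(i_1,i_2),(i_3,i_4)}=\frac1{nq_m}\sum_{s=1}^n\sum_{J,J'}H(z_s)_{(i_1,J),(i_2,J),(i_3,J'),(i_4,J')}.
\]
The second squares the kurtoses before it averages them. Arrange $H(z)$ as a $p_m^2\times p_m^2q_m^4$ matrix $B(z)$ with rows indexed by $(i_1,i_2)$. Let $\hat B_1$ and $\hat B_2$ be its averages over the two halves of the sample, and set
\[
\hat M_2=q_m^{-1}\hat B_1\hat B_2^\top .
\]
By (\ref{EH}) and orthogonality,
\begin{equation}\label{EM}
E\hat M_1=\sum_i\mu_i(a_i\otimes a_i)(a_i\otimes a_i)^\top,\qquad
E\hat M_2=\sum_i\lambda_i(a_i\otimes a_i)(a_i\otimes a_i)^\top .
\end{equation}
Let $\hat\Pi_1$ and $\hat\Pi_2$ be the projections onto the leading $p_m$ left singular vectors of $\hat M_1$ and $\hat M_2$. Both can be computed in time polynomial in $n$ and $d$.

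\begin{thm}\label{thm.upper}
Assume model (\ref{model}) with (C1) and (C2), and let $n\ge2$. There is a constant $C=C(K,\kappa_0)$ such that
\[
E\,\Err_m(\hat\Pi_1)\le C\,\frac{p_m^2\,b_m^{-2}}{n}\log^{14}(nd),\qquad
E\,\Err_m(\hat\Pi_2)\le C\,\frac{p_m^2\,q_m}{n}\log^{14}(nd).
\]
\end{thm}

The second bound holds for every arrangement of sub-Gaussian and super-Gaussian sources. The further step of rounding such a projection to individual columns is studied by Schramm and Steurer (2017). Together, the two theorems locate the threshold for each $\nu$.

\begin{cor}\label{cor.threshold}
Assume the random model with (C1)--(C3) and $p_1=\cdots=p_r=p\to\infty$. Let $r,K,\kappa_0,\tau$ be fixed, while $\nu$ may depend on $p$.
\begin{enumerate}
\item[(i)] For every $a>0$ there is a constant $C$ such that, if $n\le n^*/\log^Cd$, every estimator of degree at most $\log^ad$ has expected error at least $1-o(1)$.
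\item[(ii)] If $n\ge n^*\log^{16}d$, then $\hat\Pi_1$ or $\hat\Pi_2$, chosen according to $\bar\kappa$, has expected error $o(1)$.
\end{enumerate}
\end{cor}

\begin{rmk}
For modes of unequal sizes, Theorem~\ref{thm.lower} still applies to every mode, and Theorem~\ref{thm.upper} matches it for the smallest mode, up to powers of $D$ and $\log d$. We do not claim that either bound is sharp for the larger modes.
\end{rmk}

\section{Multilinear $\gamma$-ICA from two observations}

We now remove the limit on computation and allow outliers. The sample is called \textit{$h$-contaminated} if at most $h$ observations have been replaced by arbitrary points, which may depend on the original sample.

Take the sub-Gaussian working model $f(y)=\exp(-y^4)$ of $\gamma$-ICA, and center its $\gamma$-weight at the normal law:
\[
\psi_\gamma(y)=\gamma^{-1}\{Ef^\gamma(G)-f^\gamma(y)\}.
\]
Split $n=(2h+2)\ell$ observations into $2h+2$ blocks of size $\ell$. For $W=W_1\otimes\cdots\otimes W_r$ with $W_m\in\Orth_{p_m}$, let $\bar\psi_J^{(b)}(W)$ be the average of $\psi_\gamma((W^\top z_s)_J)$ over block $b$. Define
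\begin{equation}\label{criterion}
\mathcal{L}_{bb'}(W)=\frac1d\sum_{J=1}^d\bar\psi_J^{(b)}(W)\,\bar\psi_J^{(b')}(W),\qquad
\mathcal{L}(W)=\max_{|\mathcal{B}|=h+2}\ \min_{b\ne b'\in\mathcal{B}}\mathcal{L}_{bb'}(W),
\end{equation}
where $\mathcal{B}$ ranges over sets of blocks.

This criterion keeps the bounded weights of $\gamma$-ICA, but it is not itself a divergence. In $\gamma$-ICA the user declares each source to be sub-Gaussian or super-Gaussian. In (\ref{criterion}), one block supplies that sign for the other. For small $\gamma$ the criterion estimates the squared-kurtosis contrast of Comon (1994).

\begin{thm}\label{thm.two}
Assume model (\ref{model}) with (C1) and (C2), and fix an integer $h\ge0$.
\begin{enumerate}
\item[(i)] For every $\varepsilon>0$ there are $\gamma>0$ and $C$, depending only on $\varepsilon,h,r,K,\kappa_0$, with the following property. Suppose that $n=(2h+2)\ell$ and
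\begin{equation}\label{size}
\ell d\ge C\Big(\sum_mp_m^2\Big)\log^5(\ell d).
\end{equation}
Then, with probability at least $1-\varepsilon$, for every $h$-contamination, every maximizer $\hat W$ of $\mathcal{L}$ satisfies $\Err_m(\Pi(\hat W_m))\le\varepsilon$ for all $m$.
\item[(ii)] Suppose that $\kappa_0$ is below a certain absolute constant and that $n\le2h+1$. For every mode $m$ and every estimator $\hat\Pi$, there are a model satisfying (C1) and (C2) and an $h$-contamination under which $\Err_m(\hat\Pi)\ge1/4$ with probability at least $1/2$.
\end{enumerate}
\end{thm}

With $r\ge3$ modes of equal large size, (\ref{size}) holds for $\ell=1$. The worst-case sample size is then exactly $2h+2$. For square matrices, a polylogarithmic number of observations suffices. Table~\ref{tab} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{lc}
\toprule
Setting & Observations\\
\midrule
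Unlimited computation (Theorem~\ref{thm.two}) & $2$\\
Low-degree threshold, identically distributed sources (Corollary~\ref{cor.threshold}) & $p^2$\\
Low-degree threshold, balanced sources (Corollary~\ref{cor.threshold}) & $p^{r+1}$\\
Unstructured ICA in polynomial time (Auddy and Yuan, 2025) & $p^{2r}$\\
\bottomrule
\end{tabular}
\caption{Sample sizes for $r\ge3$ modes of size $p$ without outliers. Logarithmic factors are omitted in the last three rows.}\label{tab}
\end{table}

\section{Conclusions}

For whitened tensors with three or more large modes of equal size, and sources satisfying (C1) and (C2), a variant of $\gamma$-ICA works with the smallest sample that any method could use in the worst case. Low-degree estimators fall far short of this. In the random model they need about $p^2\min\{\bar\kappa^{-2},q\}$ observations, and spectral methods achieve that number.

Several questions remain. Theorem~\ref{thm.lower} concerns polynomials. It is evidence, not a proof, that other efficient algorithms also fail, including gradient ascent on (\ref{criterion}). Our upper bounds take the whitening as given, whereas the lower bounds also apply when it is unknown, since (\ref{model}) is then a submodel. The spectral estimators are not robust, and we do not know whether an efficient robust estimator attains $n^*$. Skewed sources may lead to a different threshold.

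\appendix
\section*{Appendix}

\subsection*{A.1\quad Proof of Proposition~\ref{prop.haar}}

We use integration by parts on the group, in the manner of the Schwinger--Dyson equations for matrix integrals (Collins, Guionnet and Maurel-Segala, 2009).

For $x<y$, let $\partial_{xy}$ be the derivation that generates rotations of rows $x$ and $y$, so that $\partial_{xy}O_{zi}=\delta_{xz}O_{yi}-\delta_{yz}O_{xi}$. Put $L=\sum_{x<y}\partial_{xy}^2$ and $\Gamma(F,F')=\sum_{x<y}\partial_{xy}F\,\partial_{xy}F'$. Orthogonality gives
\[
LO_{xi}=-(p-1)O_{xi},\qquad \Gamma(O_{xi},O_{yi'})=\delta_{xy}\delta_{ii'}-O_{yi}O_{xi'} .
\]
Hence, for words $u=(x_1,\ldots,x_a)$ and $u'=(y_1,\ldots,y_{a'})$,
\begin{align}
-LP_u&=a(p+a-2)P_u-\sum_{l\ne l'}\delta_{x_lx_{l'}}P_{u\setminus\{l,l'\}},\label{LP}\\
\Gamma(P_u,P_{u'})&=\sum_{l,l'}\Big\{\delta_{x_ly_{l'}}P_{(u\setminus l)(u'\setminus l')}-P_{u[l\to y_{l'}]}P_{u'[l'\to x_l]}\Big\}.\label{GP}
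\end{align}
Here $u\setminus l$ deletes the $l$-th letter, $u[l\to y]$ replaces it by $y$, and juxtaposition concatenates words.

Haar invariance gives $E(\partial_{xy}F)=0$ for every smooth $F$. Therefore $E\{(-LF)e^\Phi\}=E\{\Gamma(F,\Phi)e^\Phi\}$. Take $\Phi=\sum_{v=2}^j\zeta_vF_v$, divide by $Ee^\Phi$, and compare the coefficients of $\zeta_2\cdots\zeta_j$. This yields
\begin{equation}\label{loop}
\cum(-LF,F_2,\ldots,F_j)=\sum_{v=2}^j\cum\big(\Gamma(F,F_v),(F_w)_{w\ge2,\,w\ne v}\big).
\end{equation}
We also need the product rule for cumulants. For a list $\mathcal{R}$ of random variables,
\begin{equation}\label{leibniz}
\cum(FF',\mathcal{R})=\cum(F,F',\mathcal{R})+\sum_{\mathcal{R}_1\sqcup\mathcal{R}_2=\mathcal{R}}\cum(F,\mathcal{R}_1)\cum(F',\mathcal{R}_2).
\end{equation}

Set $\Lambda=4T^2$ and use induction on $t$. A word of length two gives the constant $P_{(x,y)}=\delta_{xy}$. This settles $t=2$. It also shows that for $t\ge4$ the cumulant vanishes unless $u_1$ has length $a\ge4$.

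Fix $t\ge4$ and $j$. Let $U=j!\,\Lambda^{t-1}p^{1-t/2}$, and let $M$ be the largest absolute cumulant among the finitely many admissible tuples with these $t$ and $j$. Apply (\ref{loop}) with $F=P_{u_1}$ and $F_v=P_{u_v}$, and substitute (\ref{LP}) and (\ref{GP}). This expresses $a(p+a-2)\cum(P_{u_1},\ldots,P_{u_j})$ as a sum of two kinds of terms.

There are at most $at$ terms with a Kronecker delta. They involve nonempty even words of total length $t-2$. By induction each is at most $Up/\Lambda^2$ in absolute value.

There are at most $at$ terms with a product of two $P$'s. Expand each by (\ref{leibniz}). The first part is at most $M$ in absolute value. By induction the remaining parts total at most
\[
\sum_{i=1}^{j-1}\binom{j-2}{i-1}i!\,(j-i)!\,\Lambda^{t-2}p^{2-t/2}\le tUp/\Lambda .
\]

Dividing by $a(p+a-2)\ge ap$ and maximizing over the tuples, we obtain
\[
M\le\frac{t}{\Lambda^2}U+\frac tpM+\frac{t^2}{\Lambda}U\le\frac M2+\frac U2 .
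\]
Hence $M\le U$. \qed

\subsection*{A.2\quad Proof of Theorem~\ref{thm.lower}}

Fix $m$, and put $\theta=n/n^*\le1$. We first consider the single entry $\xi=P_{(1,2,3,4)}(A_m)$ of $\Pi(A_m)$. It has mean zero. Constants in this proof depend only on $r$, $K$ and $\tau$.

\medskip\noindent\textit{Step 1: reduction to cumulants.}
By (C3) and orthogonality, $z_s=Y_s+\tau G_s$, where $Y_s=AV_s$ and the standard normal vectors $G_s$ are independent of $(A_1,\ldots,A_r,V_1,\ldots,V_n)$. Let $Y\in\mathbb{R}^{nd}$ collect the $Y_s$. Let $\mathcal{K}_t=\cum(\xi,Y,\ldots,Y)$, with $t$ copies of $Y$. Every polynomial $F$ of degree at most $D$ in the data satisfies
\begin{equation}\label{SW}
\{E(\xi F)\}^2\le\rho^2E(F^2),\qquad \rho^2=\sum_{t=1}^D\frac{\|\mathcal{K}_t\|_F^2}{\tau^{2t}\,t!}.
\end{equation}
This is Theorem~2.2 of Schramm and Wein (2022), whose proof we recall. Rescale so that $\tau=1$, and put $\bar F(g)=EF(Y+g)$. Let $k_\alpha$ be the joint cumulant of $\xi$ with the coordinates of $Y$ listed by the multi-index $\alpha$. As formal series,
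\[
E(\xi e^{\zeta^\top Y})=E(e^{\zeta^\top Y})\sum_\alpha k_\alpha\zeta^\alpha/\alpha! .
\]
Substituting derivatives for $\zeta$ gives $E\{\xi F(Y+g)\}=\sum_\alpha k_\alpha\partial^\alpha\bar F(g)/\alpha!$. The Hermite expansion and Jensen's inequality give
\[
\sum_\alpha\{E\partial^\alpha\bar F(G)\}^2/\alpha!=E\bar F(G)^2\le E(F^2).
\]
Now (\ref{SW}) follows from the Cauchy--Schwarz inequality. It implies $E(F-\xi)^2\ge E(\xi^2)-\rho^2$.

\medskip\noindent\textit{Step 2: cumulants of one source.}
Averaged over the source laws, the $d$ vectors $(V_{1I},\ldots,V_{nI})$ are independent and identically distributed. Let $c_a\in(\mathbb{R}^n)^{\otimes a}$ be their cumulant tensor of order $a$. Their formal cumulant generating series is
\[
\frac{1-\tau^2}2\sum_s\zeta_s^2+\log E_\nu\exp\Big\{\sum_s\chi(\zeta_s)\Big\},
\]
where $\chi(\zeta)=\kappa_I\zeta^4/24+\cdots$ is an even series that depends on the law. Thus $c_a=0$ for odd $a$. For $a\ge4$, the entry $c_a(s_1,\ldots,s_a)$ vanishes unless each value among $s_1,\ldots,s_a$ occurs at least four times. So at most $a^an^{\lfloor a/4\rfloor}$ entries are nonzero. Jensen's inequality gives $\|V_{sI}\|_a\le Ka$, so each entry is at most $(Ka^3)^a$ in absolute value by the moment--cumulant formula. Consequently
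\begin{equation}\label{ca}
\|c_4\|_F=|\bar\kappa|\sqrt n,\qquad \|c_a\|_F\le(Ka^4)^a\,n^{\lfloor a/4\rfloor/2}\quad(a\ge6).
\end{equation}

\medskip\noindent\textit{Step 3: conditioning on the mixing matrices.}
Given the $A_l$, the cumulant tensor of $Y$ of order $a$ is $c_a\otimes Q_a$, where $Q_a=\sum_I(Ae_I)^{\otimes a}$. The law of total cumulance (Brillinger, 1969) writes a joint cumulant as a sum over partitions of its arguments. Each term is the joint cumulant of the conditional cumulants of the blocks. Since $\xi$ is a function of $A_m$, it must form a block by itself. Blocks of size two contribute nothing, because $Q_2=I_d$ is constant. Hence
\begin{equation}\label{total}
\|\mathcal{K}_t\|_F\le\sum\|\cum(\xi,Q_{a_1},\ldots,Q_{a_j})\|_F\prod_{v=1}^j\|c_{a_v}\|_F .
\end{equation}
The sum is over the partitions of $\{1,\ldots,t\}$ whose block sizes $a_1,\ldots,a_j$ are even and at least four. There are at most $t^t$ of them.

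\medskip\noindent\textit{Step 4: cumulants of the Kronecker product.}
We claim that, for $t\le D$,
\begin{equation}\label{kron}
\|\cum(\xi,Q_{a_1},\ldots,Q_{a_j})\|_F\le(2D)^{Ct}\,p_m^{-2}\,q^j\,d^{-t/4}.
\end{equation}
An entry of $Q_{a_v}$ is a product $\prod_{l=1}^rF_v^l$, where $F_v^l=P_{u_v^l}(A_l)$ and the word $u_v^l$ has length $a_v$. Write $\xi=\prod_lF_0^l$, with $F_0^m=\xi$ and $F_0^l=1$ for $l\ne m$. The modes are independent, so
\begin{equation}\label{join}
\cum\Big(\prod_lF_0^l,\ldots,\prod_lF_j^l\Big)=\sum_{\pi_1,\ldots,\pi_r}\ \prod_{l=1}^r\prod_{B\in\pi_l}\cum(F_v^l:v\in B),
\end{equation}
where the $\pi_l$ range over the partitions of $\{0,\ldots,j\}$ that together connect this set. To verify (\ref{join}), expand the moments in each mode into cumulants, and group the terms by connected components.

Put $k_l=j+1-|\pi_l|$. A spanning forest for the blocks of $\pi_l$ has $k_l$ edges. Connectedness therefore gives
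\begin{equation}\label{rank}
k_1+\cdots+k_r\ge j .
\end{equation}
Apply Proposition~\ref{prop.haar} to each block, with $T=D+4\le p/2$. For $l\ne m$, the element $0$ must be a singleton of $\pi_l$. There are $j-k_l$ other blocks, so mode $l$ contributes at most $(2D)^{Ct}p_l^{\,j-k_l-t/2}$. Mode $m$ has $j+1-k_m$ blocks and total length $t+4$, so it contributes at most $(2D)^{Ct}p_m^{\,j-k_m-t/2-1}$. The sum (\ref{join}) has at most $(j+1)^{r(j+1)}$ terms. By (\ref{rank}) and $p_l\ge p$, every entry of the tensor in (\ref{kron}) is bounded in absolute value by
\[
(2D)^{Ct}\,p_m^{-1}\,d^{\,j-t/2}\,p^{-j}=(2D)^{Ct}\,p_m^{-1}\,q^j\,d^{-t/2}.
\]

Next we count the nonzero entries. Changing the sign of a row of $A_l$ preserves its law. So an entry vanishes unless, in every mode, each letter occurs an even number of times, counting the four letters of $\xi$ in mode $m$. For $l\ne m$, the $t$ positions can then be grouped into pairs with equal letters, which leaves at most $t^tp_l^{t/2}$ choices. In mode $m$, four positions carry the letters $1,2,3,4$ and the others can be paired, which leaves at most $t^tp_m^{t/2-2}$ choices. Thus at most $t^{rt}d^{t/2}p_m^{-2}$ entries are nonzero. Multiplying the bound on the entries by the square root of this number proves (\ref{kron}).

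\medskip\noindent\textit{Step 5: summation.}
Insert (\ref{ca}) and (\ref{kron}) into (\ref{total}), and assign the factor $qd^{-a/4}$ to each block of size $a$. By (\ref{nstar}), we have $n\bar\kappa^2\le\theta p^2$ and $n\le\theta d^2/q$. Apart from a factor $(2D)^{Ca}$, a block contributes at most
\[
\begin{array}{ll}
|\bar\kappa|\,n^{1/2}qd^{-1}\le\theta^{1/2} & \mbox{if }a=4,\\[2pt]
n^{1/2}qd^{-3/2}\le\theta^{1/2} & \mbox{if }a=6,\\[2pt]
n^{a/8}qd^{-a/4}\le\theta^{a/8}q^{1-a/8}\le\theta^{a/8}\quad & \mbox{if }a\ge8.
\end{array}
\]
Each bound is at most $\theta^{a/12}$. So for some constant $C_1$,
\[
\|\mathcal{K}_t\|_F\le p_m^{-2}\{(2D)^{C_1}\theta^{1/12}\}^t .
\]
Choose the constant in the theorem so large that $(2D)^{C_1}\theta^{1/12}\le\tau/2$. Then $\rho^2\le p_m^{-4}$.

It remains to compute $E(\xi^2)$. Let $x$ and $y$ be two distinct columns of $A_m$. The moment formulas for spheres give
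\[
E(x_1x_2x_3x_4)^2=\frac1{p_m(p_m+2)(p_m+4)(p_m+6)},\qquad
E(y_1y_2y_3y_4\mid x)=\frac{3x_1x_2x_3x_4}{p_m^2-1}.
\]
Summing over pairs of columns, we get $E(\xi^2)=\{(p_m+1)(p_m+2)(p_m+6)\}^{-1}$. The same argument applies to every entry of $\Pi(A_m)$ with four distinct indices. Hence
\[
E\,\Err_m(\hat\Pi)\ge\frac{(p_m-1)(p_m-2)(p_m-3)}{(p_m+1)(p_m+2)(p_m+6)}-\frac1{p_m}\ge1-\frac{16}{p_m}.
\]
\qed

\subsection*{A.3\quad Proofs of Theorem~\ref{thm.upper} and Corollary~\ref{cor.threshold}}

\noindent\textit{Step 1: moments of the Hermite tensor.}
We show that, for every tensor $T$ and every $k\ge2$,
\begin{equation}\label{herm}
\|\langle T,H(Z)-EH(Z)\rangle\|_k\le Ck^6\|T\|_F .
\end{equation}
Since $H$ is orthogonally equivariant, we may take $Z=S$. The entry of $H(S)$ at $(I_1,\ldots,I_4)$ is $\prod_IH_{\alpha_I}(S_I)$, where $\alpha_I$ is the multiplicity of $I$ and $H_a$ is the Hermite polynomial of degree $a$. By (C1), $EH_a(S_I)=0$ for $a=1,2,3$, which also proves (\ref{EH}).

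Group the terms of $\langle T,H(S)-EH(S)\rangle$ by the set $U=\{I_1,\ldots,I_4\}$. This gives a sum $\sum_UF_U$ in which $F_U$ depends only on the variables in $U$ and has mean zero in each of them. Moreover $\|F_U\|_k\le Ck^4\|T_U\|_F$, where $T_U$ consists of the boundedly many entries of $T$ with index set $U$.

Rio (2009, Proposition~2.1) shows that $\|X+X'\|_k^2\le\|X\|_k^2+(k-1)\|X'\|_k^2$ whenever $E(X'\mid X)=0$. Applying this to one source at a time gives
\[
\Big\|\sum_UF_U\Big\|_k^2\le\sum_U(k-1)^{|U|}\|F_U\|_k^2 ,
\]
and (\ref{herm}) follows.

\medskip\noindent\textit{Step 2: matrix averages.}
Let $X_1,\ldots,X_N$ be independent centered $n_1\times n_2$ matrices with sum $\Sigma$. Put $v=\max\{\|E\Sigma\Sigma^\top\|,\|E\Sigma^\top\Sigma\|\}$. Tropp (2016, Theorem~I) shows that
\[
E\|\Sigma\|^2\le Cv\log(n_1+n_2)+C\log^2(n_1+n_2)\,E\max_s\|X_s\|^2 .
\]
Suppose that $\|\langle T,X_s\rangle\|_k\le\sigma k^6\|T\|_F$ for all $T$ and all $k\ge2$. Then $v\le C\sigma^2N\max(n_1,n_2)$. Taking $k=\max(2,\log N)$ gives $E\max_s\|X_s\|_F^2\le C\sigma^2k^{12}n_1n_2$. So for $N\ge\min(n_1,n_2)$,
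\begin{equation}\label{matrix}
E\|\Sigma/N\|^2\le C\sigma^2\,\frac{\max(n_1,n_2)}N\log^{14}(N+n_1+n_2).
\end{equation}

\medskip\noindent\textit{Step 3: the two estimators.}
Both errors are at most two, so we may assume $n\ge2p_m^2$. Put $\eta=p_m^2n^{-1}\log^{14}(nd)$.

Testing $\hat M_1$ against a matrix $T$ amounts to testing $H$ against $q_m^{-1}T\otimes I_{q_m}\otimes I_{q_m}$, whose Frobenius norm is $\|T\|_F$. By (\ref{herm}) and (\ref{matrix}), $E\|\hat M_1-E\hat M_1\|^2\le C\eta$.

Let $B=EB(Z)$. By (\ref{EM}), $\|B\|^2\le Cq_m$. By (\ref{matrix}), $E\|\hat B_2-B\|^2\le C\eta q_m^4$. For a fixed matrix $F$ of the same shape as $B$, the $p_m^2\times p_m^2$ matrices $\{B(z_s)-B\}F^\top$ satisfy the hypothesis of (\ref{matrix}) with $\sigma=C\|F\|$. Now write
\[
\hat B_1\hat B_2^\top-BB^\top=(\hat B_1-B)\hat B_2^\top+B(\hat B_2-B)^\top ,
\]
and condition on $\hat B_2$ in the first term. This gives
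\[
E\|\hat M_2-E\hat M_2\|^2\le Cq_m^{-2}\,\eta\,(q_m+\eta q_m^4)\le C\{\eta q_m+(\eta q_m)^2\}.
\]

Let $\hat M$ be either matrix, $M$ its mean, and $\hat\Pi$ the corresponding projection. The $p_m$-th singular value $s$ of $M$ equals $b_m$ in the first case and is at least $\kappa_0^2$ in the second. We may assume $s>0$. Since $M$ has rank $p_m$, we have $\|(I-\hat\Pi)M\|\le2\|\hat M-M\|$. Therefore
\[
\Err_m(\hat\Pi)=2p_m^{-1}\|(I-\hat\Pi)\Pi(A_m)\|_F^2\le8s^{-2}\|\hat M-M\|^2 .
\]
The first bound of the theorem follows. So does the second, since it is trivial when $\eta q_m\ge1$. \qed

\medskip
Part (i) of Corollary~\ref{cor.threshold} is immediate from Theorem~\ref{thm.lower}. For part (ii), apply Theorem~\ref{thm.upper} conditionally on the model. If $q\bar\kappa^2\ge C\log d$ with $C$ large, Hoeffding's inequality gives $b_m\ge|\bar\kappa|/2$ with probability $1-o(1)$, and we use $\hat\Pi_1$. Otherwise $p^2q\le Cn^*\log d$, and we use $\hat\Pi_2$. In both cases the expected error is at most $C(n^*/n)\log^{15}(nd)+o(1)$. This tends to zero because $n\ge n^*\log^{16}d$ and $n^*\le d^2$. \qed

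\subsection*{A.4\quad Proof of Theorem~\ref{thm.two}}

\noindent\textit{Part (i).}
Let $R=A^\top W$. The $J$-th component of $W^\top Z$ has kurtosis $\sum_IR_{IJ}^4\kappa_I$. Let $\mathcal{C}(W)$ be the average over $J$ of the squares of these kurtoses. Jensen's inequality with weights $R_{IJ}^2$ gives $(\sum_IR_{IJ}^4\kappa_I)^2\le\sum_IR_{IJ}^4\kappa_I^2$. Hence, for every $m$,
\begin{equation}\label{margin}
\mathcal{C}(A)-\mathcal{C}(W)\ge\kappa_0^2\Big(1-\frac1d\sum_{I,J}R_{IJ}^4\Big)\ge\frac{\kappa_0^2}2\,\Err_m(\Pi(W_m)).
\end{equation}
The last step uses $d^{-1}\sum R_{IJ}^4=\prod_m\{1-\Err_m(\Pi(W_m))/2\}$, which follows from (\ref{index}).

Put $\delta=\varepsilon\kappa_0^2/4$. It suffices to show that, before contamination and with probability at least $1-\varepsilon$,
\begin{equation}\label{uniform}
\max_{b\ne b'}\sup_W|\mathcal{L}_{bb'}(W)-\mathcal{C}(W)|\le\delta .
\end{equation}
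Indeed, at least $h+2$ blocks are unaltered, and every set of $h+2$ blocks contains two unaltered ones. So (\ref{uniform}) implies $\sup_W|\mathcal{L}(W)-\mathcal{C}(W)|\le\delta$ after contamination, and (\ref{margin}) gives the result.

Every component $Y$ of $W^\top Z$ satisfies $E(Y^8)\le C$, by (C1) and Rio's inequality. Thus $|E\psi_\gamma(Y)-\{E(Y^4)-3\}|\le C\gamma$. Distinct blocks are independent, so we can fix $\gamma$ such that $|E\mathcal{L}_{bb'}(W)-\mathcal{C}(W)|\le\delta/4$ for all $W$. From now on constants may depend on $\gamma$.

Let $N=\ell d$, which is large by (\ref{size}). Replace by zero every source value that exceeds $M=C\log N$ in absolute value. By (C1), this alters the sample with probability at most $1/N$. Since $\psi_\gamma$ is bounded, it changes $E\mathcal{L}_{bb'}(W)$ by at most $C/N$.

Fix $W$, and regard $F=\mathcal{L}_{bb'}(W)$ as a function of the $2N$ truncated source values in the two blocks. The function $\psi_\gamma$ and its first two derivatives are bounded. So, as a function of the components of the $W^\top z_s$, $F$ satisfies $\|\nabla F\|^2\le C/N$ and $\|\nabla^2F\|\le C/N$. These bounds carry over to the source values, because $R$ is orthogonal. Let $\Delta_i$ be the largest change of $F$ when the $i$-th source value alone is moved within $[-M,M]$. Taylor's formula gives $\Delta_i\le2M|\partial_iF|+CM^2/N$. Hence $\sum_i\Delta_i^2\le CM^4/N$ at every point.

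For a function of independent variables with $\sum_i\Delta_i^2\le v$ everywhere, we have $P(|F-EF|>x)\le2e^{-x^2/(2v)}$ (Boucheron, Lugosi and Massart, 2013, Theorem~6.7, applied to $\pm F$). Thus
\[
P(|F-EF|>\delta/4)\le2\exp(-c\delta^2N/M^4).
\]
The gradient bound also shows that $F$ is $CM$-Lipschitz in each $W_m$ for the operator norm. The product of the groups $\Orth_{p_m}$ has a net of mesh $c\delta/M$ with at most $(CM/\delta)^{\sum_mp_m^2}$ points. Under (\ref{size}), a union bound over this net and over the pairs of blocks proves (\ref{uniform}).

\medskip\noindent\textit{Part (ii).}
Let $\varphi$ be the standard normal density. Choose an even function $u$ with $|u|\le1/2$, $Eu(G)=E\{G^2u(G)\}=0$ and $\kappa_1=E\{G^4u(G)\}>0$. For example, take the residual of $y^4$ after projection on $\{1,y^2\}$ in $L^2([-1,1],\varphi)$, extend it by zero, and scale it. The densities $\varphi(1\pm u)$ satisfy (C1) and have kurtoses $\pm\kappa_1$. They satisfy (C2) when $\kappa_0\le\kappa_1$.

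For $\sigma\in\{-1,1\}^d$, let $P_{A,\sigma}$ be the model in which source $I$ has density $\varphi(1+\sigma_Iu)$. When $\sigma$ is uniformly random, a single observation is exactly $N(0,I_d)$, whatever the value of $A$.

Choose $A$ and $A'$ so that all entries of $A_m^\top A_m'$ are at most $1/\sqrt2$ in absolute value. A block diagonal matrix of $45$-degree rotations achieves this, with one block $I_3-\frac23 1_31_3^\top$ when $p_m$ is odd, where $1_3$ is the vector of ones. By (\ref{index}), $\|\Pi(A_m)-\Pi(A_m')\|_F^2\ge p_m$. So no estimate has error below $1/4$ for both matrices.

Write $n-1=h_1+h_2$ with $h_1,h_2\le h$. Draw $z_1$ from $N(0,I_d)$. Given $z_1$, draw $\sigma$ and $\sigma'$ independently, from the posterior laws of the signs under $A$ and under $A'$ respectively. Then draw $h_1$ observations from $P_{A,\sigma}$ and $h_2$ observations from $P_{A',\sigma'}$.

Given $\sigma$, the observation $z_1$ and the first group are independent draws from $P_{A,\sigma}$. The data are therefore an $h$-contaminated sample from that model. In the same way, given $\sigma'$, they are an $h$-contaminated sample from $P_{A',\sigma'}$. For one of $A$ and $A'$, the error is at least $1/4$ with probability at least $1/2$. This remains true conditionally on some value of the corresponding sign vector. \qed

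\begin{center}
\textbf{\Large References}
\end{center}

\begin{description}
\item Auddy, A. and Yuan, M. (2025). Large-dimensional independent component analysis: statistical optimality and computational tractability. {\it Annals of Statistics}, 53, 477--505.

\item Boucheron, S., Lugosi, G. and Massart, P. (2013). {\it Concentration Inequalities}. Oxford University Press.

\item Brillinger, D. R. (1969). The calculation of cumulants via conditioning. {\it Annals of the Institute of Statistical Mathematics}, 21, 215--218.

\item Chen, P.-W., Hung, H., Komori, O., Huang, S.-Y. and Eguchi, S. (2012). Robust independent component analysis via minimum divergence estimation. arXiv:1210.5578.

\item Collins, B., Guionnet, A. and Maurel-Segala, E. (2009). Asymptotics of unitary and orthogonal matrix integrals. {\it Advances in Mathematics}, 222, 172--215.

\item Comon, P. (1994). Independent component analysis, a new concept? {\it Signal Processing}, 36, 287--314.

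\item Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. {\it Annals of Statistics}, 52, 131--156.

\item Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. arXiv preprint.

\item Rio, E. (2009). Moment inequalities for sums of dependent random variables under projective conditions. {\it Journal of Theoretical Probability}, 22, 146--163.

\item Schramm, T. and Steurer, D. (2017). Fast and robust tensor decomposition with applications to dictionary learning. {\it Proceedings of the Conference on Learning Theory}.

\item Schramm, T. and Wein, A. S. (2022). Computational barriers to estimation from low-degree polynomials. {\it Annals of Statistics}, 50, 1833--1858.

\item Tropp, J. A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In {\it High Dimensional Probability VII}, 173--202. Birkh\"auser.

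\item Virta, J., Li, B., Nordhausen, K. and Oja, H. (2017). Independent component analysis for tensor-valued data. {\it Journal of Multivariate Analysis}, 162, 172--192.

\item Virta, J., Li, B., Nordhausen, K. and Oja, H. (2018). JADE for tensor-valued observations. {\it Journal of Computational and Graphical Statistics}, 27, 628--637.

\item Wein, A. S. (2023). Average-case complexity of tensor decomposition for low-degree polynomials. {\it Proceedings of the 55th ACM Symposium on Theory of Computing}.
\end{description}

\end{document}
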